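# A SHORT PROOF OF THE DECOMPOSITION OF HIGHER CRITICISM UNDER NON-INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Delaigle and Hall showed that, for weakly dependent components with differing distributions, the higher-criticism statistic is asymptotic to an explicit deterministic quantity, up to a remainder that grows more slowly than any power of the dimension $p$. We give a short, self-contained proof. The statistic is built from a monotone count with values in $\{0,\ldots,p\}$, so a tail bound at each fixed level becomes a bound at all levels simultaneously, at the cost of a factor $p$. At a fixed level, one exponential moment suffices. No grid, truncation or separation of the observations is required. The proof dispenses with the tail condition in the original theorem, and gives an explicit inequality for every $p$.

**KEYWORDS.** Bonferroni inequality, classification, coupling, exponential moment, signal detection, weak dependence.

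**SHORT TITLE.** Decomposition of higher criticism.

## 1 Introduction

Delaigle and Hall (2009) extended higher criticism to data whose components are neither independent nor identically distributed. Their central result, Theorem 3.2 of that paper, states that
$$\mathrm{hc}=-\{1+o_p(1)\}\,\overline{\mathrm{hc}}+O_p(p^\epsilon)\quad\text{for every }\epsilon>0,$$
where $\mathrm{hc}$ is the statistic and $\overline{\mathrm{hc}}$ is deterministic. It holds under both null and alternative hypotheses, and reduces consistency of tests and classifiers to a calculation of $\overline{\mathrm{hc}}$.

The difficulty is that $\mathrm{hc}$ is an infimum over a continuum of levels $u$. The original proof first replaces the data, inside the infimum, by approximants with a finite range of dependence. It controls the error by arguing that no two observations are very close. It then applies Rosenthal's inequality on a fine grid of levels, truncates the distributions, and passes from the grid to the continuum. Four auxiliary statistics are compared along the way.

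We dispose of the continuum first, working with the original data. The random part of $\mathrm{hc}$ is a monotone, integer-valued count. The events on which this count exceeds a given boundary fall into $p$ nested families, and each family costs no more than a single level. This step involves no approximation and no assumption on dependence. Once the level is fixed, the data and their approximants give exactly the same indicators with high probability. All the devices listed above then become unnecessary.

The ingredients have precedents. Higher criticism was developed by Donoho and Jin (2004) from a suggestion of Tukey. Our reduction to a fixed level is a form of Bonferroni's inequality over order statistics. Expressing boundary crossings through order statistics is classical for independent, identically distributed data; see Berk and Jones (1979) and Moscovich *et al.* (2016). Bounding an exponential moment by splitting a sum into sums of independent terms is the method of Hoeffding (1963), extended by Janson (2004). From Delaigle and Hall we retain the division into independent subsequences, and the variance comparison at (5.4) below. Our contribution is to combine these ideas so that no uniform approximation is needed.

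We know of no earlier proof of the full theorem other than the original. Hall and Jin (2008) bounded higher criticism for a class of stationary Gaussian sequences. Zhong *et al.* (2013) and Qiu (2025) obtained null limit laws under dependence, for restricted ranges of levels. Bartl and Mendelson (2023) and Reeve (2024) gave short proofs of variance-dependent bounds for the empirical distribution function of independent, identically distributed data.

Section 2 defines the statistic. Theorem 3.1 is an inequality for fixed $p$, and Theorem 3.2 is the theorem of Delaigle and Hall, with one hypothesis removed. Section 4 records two by-products, and section 5 contains the proofs. The other two theorems of Delaigle and Hall, on estimated null distributions and on the size of $\overline{\mathrm{hc}}$ in a particular model, are neither used nor reproved.

## 2 Methodology

### 2.1 The model

A $p$-vector $Z$ is compared with the mean $\bar W$ of an independent sample from a population $\Pi_W$, where $W=X$ or $Y$. The two populations differ only in location, their components have absolutely continuous distributions, and $Z$ comes from one of them. Thus
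$$Z_j-\bar W_{\cdot j}=V_j+\nu_j,\qquad 1\le j\le p.$$
Here $\nu_j=E(Z_j)-E(\bar W_{\cdot j})$, and $(V_1,\ldots,V_p)$ has the distribution that $Z-\bar W$ has when $Z$ comes from $\Pi_W$. We fix $W$ and the population of $Z$, and omit them from the notation. The $\nu_j$ and the distribution of the $V_j$ may depend on $p$.

### 2.2 The statistic and its deterministic counterpart

For $u\ge0$ put
$$I_j(u)=I(|V_j+\nu_j|\le u),\qquad F_j(u)=E\{I_j(u)\},\qquad \Psi_j(u)=P(|V_j|\le u),$$
and let $\psi=\sum_j\Psi_j(1-\Psi_j)$. Fix $C>0$, and let the threshold $t=t(p)\ge0$ satisfy $\psi(t)\ge C$. Then $\mathcal U=\{u\ge t:\psi(u)\ge C\}$ is nonempty. Define
$$\mathrm{hc}=\inf_{u\in\mathcal U}\psi(u)^{-1/2}\sum_{j=1}^p\{I_j(u)-\Psi_j(u)\},\tag{2.1}$$
$$\overline{\mathrm{hc}}=\sup_{u\in\mathcal U}\psi(u)^{-1/2}\sum_{j=1}^p\{\Psi_j(u)-F_j(u)\}.\tag{2.2}$$
These are the quantities $\mathrm{hc}_W(C,t)$ and $\overline{\mathrm{hc}}_{WZ}(C,t)$ of Delaigle and Hall.

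## 3 Theoretical properties

### 3.1 An inequality for fixed dimension

Let $V_1',\ldots,V_p'$ be random variables on the same probability space as the $V_j$, to be regarded as approximants. Put
$$I_j'(u)=I(|V_j'+\nu_j|\le u),\qquad \gamma=\sup_{u\in\mathcal U}\sum_{j=1}^pP\{I_j(u)\ne I_j'(u)\}.$$
The supremum lies outside the probabilities, so $\gamma$ measures the quality of the approximation at one level at a time.

**Theorem 3.1.** *Suppose that $F_j\le\Psi_j$ for each $j$. Let $m\ge1$ be an integer such that the $V_j'$ with indices in any one residue class modulo $m$ are independent. Then, for every $y>0$,*
$$P\Big\{|\mathrm{hc}+\overline{\mathrm{hc}}|>2y^{1/2}\big(1+C^{-1}y+C^{-1/2}\,\overline{\mathrm{hc}}\big)^{1/2}\Big\}\le 2p\,\big(\gamma+e^{3-y/m}\big).\tag{3.1}$$

### 3.2 The decomposition

Write $\chi_j$ for the distribution function of $V_j$, and put $G_j(u,v)=P(|V_j+v|\le u)$. The following assumptions are taken from Delaigle and Hall, with their labels.

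**Condition B**

(B1) For all $A,\eta>0$ there are random variables $V_1',\ldots,V_p'$ such that:

- (a) $\max_jP(|V_j-V_j'|>p^{-A})=O(p^{-A})$;
- (b) for large $p$, any collection of the $V_j'$ whose indices are at least $p^\eta$ apart is independent.

(B2) The marginal distributions satisfy:

- (a) $|\chi_j(u_1)-\chi_j(u_2)|\le C_2|u_1-u_2|^{C_1}$ for all $u_1,u_2>0$, where $C_1,C_2>0$ do not depend on $j$ or $p$;
- (b) for each $u$ and $j$, $G_j(u,v)$ is a nonincreasing function of $|v|$.

Part (b) of (B2) gives $F_j\le\Psi_j$, and hence $\overline{\mathrm{hc}}\ge0$. It also gives $G_j(u,v)=G_j(u,-v)$, so that each $V_j$ is symmetrically distributed.

**Theorem 3.2.** *Under* (B1) *and* (B2)*, for every $\epsilon>0$,*
$$\mathrm{hc}=-\{1+o_p(1)\}\,\overline{\mathrm{hc}}+O_p(p^\epsilon).\tag{3.2}$$

**Remark 3.1:** *The tail condition.* Delaigle and Hall also assume, as their (B2)(c), that $\max_j\{1-\Psi_j(u)\}$ decays at least polynomially in $u$. They use this to confine their grid to an interval of polynomial length. It is not needed here.

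**Remark 3.2:** *Ties.* Condition B allows neighbouring components to coincide, for example $V_{2i-1}=V_{2i}$. The separation of observations claimed at (6.5) in the original proof then fails as written. Ties do not affect our argument.

## 4 Further results

### 4.1 Slower decay of dependence

The proof in section 5.2 uses (B1) for only one pair $(A,\eta)$, subject to $A\min(1,C_1)>2$. Under that weaker assumption it gives
$$(\mathrm{hc}+\overline{\mathrm{hc}})^2=O_p\big\{p^\eta\log p\,\big(p^\eta\log p+\overline{\mathrm{hc}}\big)\big\},$$
and it gives (3.2) for every $\epsilon>\eta$. This supplies explicit exponents for Remark 3.3 of Delaigle and Hall. Under the full condition (B1), it also implies their sharper intermediate bound (6.17).

### 4.2 One-sided statistics

Suppose the absolute values are removed from the definitions of $I_j$, $I_j'$ and $\Psi_j$, and that every $\nu_j\ge0$. Then $F_j\le\Psi_j$ automatically, and the proof of Theorem 3.1 is unchanged. If (B1) holds, and (B2)(a) holds on the whole real line, the bound at (5.5) can be replaced by $C_2(2\delta)^{C_1}$. Hence (3.2) holds in this case without (B2)(b).

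## 5 Technical arguments

### 5.1 Proof of Theorem 3.1

We may assume that $\gamma\le1$, since otherwise (3.1) is trivial. Define the following functions of $u$:
$$D=\sum_j(I_j-F_j),\qquad \sigma^2=\sum_jF_j(1-F_j),\qquad a=2\{y(y+\sigma^2)\}^{1/2}.$$

*Step 1: Reduction to one level.* Let $N(u)$ be either $\sum_jI_j(u)$ or $p-\sum_jI_j(u)$. We claim that, for any deterministic function $b\ge0$,
$$P\{N(u)>b(u)\text{ for some }u\in\mathcal U\}\le p\,\sup_{u\in\mathcal U}P\{N(u)>b(u)\}.\tag{5.1}$$

Levels with $b(u)\ge p$ contribute nothing. Divide the others into the sets $\mathcal U_k=\{u\in\mathcal U:k\le b(u)<k+1\}$, for $k=0,\ldots,p-1$. Since $N$ is integer-valued, for $u\in\mathcal U_k$ the event $\{N(u)>b(u)\}$ equals $\{N(u)>k\}$. Since $N$ is monotone, these events are nested. Their union over a nonempty $\mathcal U_k$ is the limit of an increasing sequence of them, obtained by letting $u$ reach or approach the appropriate end of $\mathcal U_k$. Its probability is therefore at most the supremum in (5.1). Summing over $k$ proves the claim.

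*Step 2: The bound at one level.* Fix $u\in\mathcal U$ and a choice of sign, and put
$$\lambda=\pm\{y/(y+\sigma^2)\}^{1/2},\qquad \xi_j=\lambda(I_j-F_j),\qquad \xi_j'=\lambda(I_j'-F_j).$$
Then $|\xi_j|\le1$, $|\xi_j'|\le1$, $E\xi_j=0$ and $\sum_jE\xi_j^2=\lambda^2\sigma^2\le y$. Since $e^x\le1+x+x^2\le3$ for $|x|\le1$,
$$Ee^{\xi_j'}\le Ee^{\xi_j}+3P(I_j\ne I_j')\le\exp\{E\xi_j^2+3P(I_j\ne I_j')\}.$$
Hölder's inequality across the $m$ residue classes, and independence within each class, give
$$E\exp\Big(\frac1m\sum_j\xi_j'\Big)\le\prod_{r=1}^m\Big\{E\exp\Big(\sum_{j\equiv r\ (\mathrm{mod}\ m)}\xi_j'\Big)\Big\}^{1/m}=\Big(\prod_jEe^{\xi_j'}\Big)^{1/m}\le e^{(y+3)/m}.$$
By Markov's inequality, $P(\sum_j\xi_j'>2y)\le e^{(3-y)/m}\le e^{3-y/m}$. Outside an event of probability at most $\gamma$ we have $\sum_j\xi_j'=\lambda D$. As $|\lambda|a=2y$, it follows that
$$P\{\pm D(u)>a(u)\}\le\gamma+e^{3-y/m}.\tag{5.2}$$

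Now apply (5.1) with $b=E(N)+a$. The two choices of $N$ give $N-E(N)=\pm D$, so (5.2) yields
$$P\{|D(u)|>a(u)\text{ for some }u\in\mathcal U\}\le2p\,(\gamma+e^{3-y/m}).\tag{5.3}$$

*Step 3: Normalisation.* The function $x(1-x)$ has Lipschitz constant 1 on $[0,1]$, and $F_j\le\Psi_j$. Therefore, on $\mathcal U$,
$$\sigma^2\le\psi+\sum_j(\Psi_j-F_j)\le\psi+\psi^{1/2}\,\overline{\mathrm{hc}}.\tag{5.4}$$
By (2.1) and (2.2), $\mathrm{hc}$ and $-\overline{\mathrm{hc}}$ are the infima of two bounded functions whose difference is $\psi^{-1/2}D$. Hence, outside the event in (5.3),
$$|\mathrm{hc}+\overline{\mathrm{hc}}|\le\sup_{u\in\mathcal U}\frac{a(u)}{\psi(u)^{1/2}}\le2y^{1/2}\big(1+C^{-1}y+C^{-1/2}\,\overline{\mathrm{hc}}\big)^{1/2}.$$
The last inequality uses (5.4) and $\psi\ge C$. This proves (3.1). ∎

### 5.2 Proof of Theorem 3.2

Choose $0<\eta<\epsilon$ and $A>2/\min(1,C_1)$. Take the $V_j'$ from (B1), and put $\delta=p^{-A}$.

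If $|V_j-V_j'|\le\delta$ and $I_j(u)\ne I_j'(u)$, then $V_j+\nu_j$ lies within $\delta$ of $u$ or of $-u$. By (B2), and the symmetry and continuity of the distribution of $V_j$, this has probability at most
$$G_j(\delta,\nu_j-u)+G_j(\delta,\nu_j+u)\le2G_j(\delta,0)=4\{\chi_j(\delta)-\chi_j(0)\}\le4C_2\,\delta^{C_1}.\tag{5.5}$$
Together with (B1)(a), this gives $p\gamma=O(p^{2-A}+p^{2-AC_1})\to0$.

By (B1)(b), Theorem 3.1 applies for large $p$ with $m=\lceil p^\eta\rceil$. Take $y=2m\log p$. The right-hand side of (3.1) is then $2p\gamma+2e^3/p\to0$, and so
$$(\mathrm{hc}+\overline{\mathrm{hc}})^2=O_p\{y\,(y+\overline{\mathrm{hc}})\}.$$
Since $y=o(p^\epsilon)$, the ratio $\theta=(\mathrm{hc}+\overline{\mathrm{hc}})/(p^\epsilon+\overline{\mathrm{hc}})$ satisfies $\theta^2=O_p(y/p^\epsilon)=o_p(1)$. Finally,
$$\mathrm{hc}=-(1-\theta)\,\overline{\mathrm{hc}}+\theta\,p^\epsilon,$$
which gives (3.2). ∎

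**Remark 5.1:** *Continuity.* The continuity assumed in section 2.1, as in Delaigle and Hall's model, was used only to exclude an atom at zero in (5.5). To allow such an atom, replace $V_j'$ by $V_j'\,I(|V_j'|>\delta)$, which preserves (B1)(b). Outside the exceptional event in (B1)(a), the indicators can then differ only if $V_j$ is nonzero and lies in one of two fixed intervals of length $4\delta$. By (B2)(a) and symmetry, this again has probability $O(\delta^{C_1})$.
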